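# THE ASYMPTOTICALLY OPTIMAL SIMULATION BUDGET FOR SELECTING THE TOP $m$ OF MANY NORMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how large a hard simulation budget must be for a sequential procedure to select the top $m$ of $k$ independent normal designs with probability $1-\alpha$. Let $m_*=\min(m,k-m)$. For a common variance $\sigma^2$ and a gap of at least $\delta^*$ between the optimal and non-optimal subsets, we prove that the minimax budget is asymptotically
$$2(\sigma/\delta^*)^2\big[k\log m_*+(k-m_*)\log(1/\alpha)\big].$$
This holds as $k$ and $m_*/\alpha$ tend to infinity, with $\delta^*/\sigma$ bounded and $\alpha$ bounded away from one. A procedure that knows none of $\alpha$, $\delta^*$ and $\sigma$ attains this budget. We also find, to first order, the locally minimax error exponent of large configurations with comparable gaps, comparable known variances, and many designs near both edges of the gap. This exponent depends on the harder subset alone and is attainable without knowing the means. It is between one and four times the exponent of the best static allocation.

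## 1 INTRODUCTION

In subset selection, $T$ simulation replications are divided among $k$ designs so as to maximize the probability of correct selection (PCS) of the best $m$. Each replication may be placed in the light of all earlier output. This paper concerns the best performance that any such procedure can achieve when $k$ is large.

The indifference-zone formulation of the problem goes back to Bechhofer (1954). The optimal computing budget allocation (OCBA) literature optimizes a static allocation as if the means were known, and then tracks it with estimates (Chen et al. 2008; see also Glynn and Juneja 2004). Gao and Chen (2015) derived conditions under which such an allocation balances the optimal subset against the non-optimal one. You et al. (2023) showed that these conditions are necessary but not sufficient, and gave a complete characterization. The static optimum, however, is not the optimum over sequential procedures. Nor is it always attainable: for $m=1$ and enough designs, no procedure matches its error exponent at every configuration (Degenne 2023, Goldberger 2026). Guarantees on posterior error rates, such as that of Goldberger and Rudi (2026), concern a different quantity from the PCS.

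For sequential procedures, mainly orders of magnitude are known. The worst-case budget is of order $k\log(m/\alpha)$ for $m\le k/2$ (Kalyanakrishnan and Stone 2010, Kalyanakrishnan et al. 2012). The configuration-dependent exponent of Bubeck et al. (2013) loses a factor of order $\log k$. Chen et al. (2017) and Simchowitz et al. (2017) identify the logarithmic terms in the fixed-confidence problem, without sharp constants. Li et al. (2024) obtain budgets linear in $k$ for bounded $m$. For $m=1$, Hassidim et al. (2020) found the leading constant that is optimal among elimination procedures.

We determine the leading constant over all sequential procedures in two settings.

- **Indifference zone.** For a common variance, Theorem 6 gives the minimax budget for every $m$, provided that $k$ and $m_*/\alpha$ are large and $\alpha$ is not close to one.
- **Individual configurations.** Suppose that gaps and known variances are comparable and that both subsets have many designs near the boundary. Theorem 7 shows that the locally minimax error exponent is asymptotically $1/(2\max\{H_o,H_n\})$. Here $H_o$ and $H_n$ are the sums of variance over squared gap in the two subsets. No static allocation exceeds $1/(2(H_o+H_n))$.

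On these problems, therefore, the budget has to pay for high confidence in only one subset, and the data decide which one.

Two earlier ideas are related. For two known distributions, Malloy and Nowak (2014) found sharp logarithmic sampling thresholds. In the same setting, Cohen and Zhao (2015) showed that knowing the number of targets allows sampling to concentrate on one group. Their criterion is expected sample size, which is governed by the cheaper group, whereas a hard budget turns out to be governed by the costlier one. We also borrow from Hassidim et al. (2020) the idea of spending heavily on a small set of contenders.

Section 2 fixes the model. Section 3 proves the lower bounds and gives procedures that attain them. Section 4 works out three examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

Design $\ell$ produces $N(J_\ell,\sigma_\ell^2)$ outputs, independent across replications and designs. Smaller means are better. The vector $J$ is called a configuration. We use the following notation.

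- $S_o$, $S_n$: the top $m$ designs and the other $k-m$ designs, with $m_*=\min(m,k-m)\ge1$.
- $a_1\ge\dots\ge a_m$ and $b_1\le\dots\le b_{k-m}$: the means in $S_o$ and in $S_n$. The *rank* of a design is its index in its own list.
- $\Delta=b_1-a_1$: the gap, assumed positive. Other ties are allowed.
- $\Delta_i=b_1-J_i$ for $i\in S_o$, and $\Delta_j=J_j-a_1$ for $j\in S_n$.
- $H_o=\sum_{i\in S_o}\sigma_i^2/\Delta_i^2$ and $H_n=\sum_{j\in S_n}\sigma_j^2/\Delta_j^2$.
- $\sigma^2=\max_\ell\sigma_\ell^2$ and $\Theta=k\sigma^2/\Delta^2$, so that $H_o+H_n\le\Theta$.
- $\kappa_r=(b_r-a_r)/\Delta\ge1$. This is close to one when each subset has $r$ designs near its edge of the gap.
- $L=\log(1/\alpha)$, where $\alpha\in(0,1)$.

A procedure with budget $T$ chooses replications sequentially, possibly at random, and then selects $m$ designs. Its replication counts $N_\ell$ satisfy $\sum_\ell N_\ell\le T$ on every sample path. We write $\mathrm{PFS}=1-\mathrm{PCS}$.

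A procedure can be perfect at one configuration by guessing, so a lower bound must involve nearby configurations. For $j\in S_n$, let $J^{(j)}$ be obtained from $J$ by giving design $j$ the mean $a_1$ and giving the optimal design of rank one the mean $b_{k-m}$. Define $J^{(i)}$ for $i\in S_o$ symmetrically. The *neighbors* of $J$ are $J,J^{(1)},\dots,J^{(k)}$. As an unordered list, a neighbor differs from $J$ in at most one mean, which has moved away from the boundary.

## 3 OPTIMAL SIMULATION BUDGET ALLOCATION

We first bound the budget from below and interpret the bound. We then construct procedures that meet it.

### 3.1 Lower Bounds on the Budget

**Lemma 1** Let $\lambda$ be a vector of means. For each $\ell$ in a set $A$, let $\lambda^\ell$ differ from $\lambda$ only in coordinate $\ell$, by $d_\ell$, and put $c_\ell=2\sigma_\ell^2/d_\ell^2$. Suppose that the $\lambda^\ell$ have distinct optimal subsets. If a procedure with budget $T$ has $\mathrm{PFS}\le\alpha$ at each of them, then
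$$T\ge(L-\log2)\sum_{\ell\in A}c_\ell-L\max_{\ell\in A}c_\ell.$$

*Proof.* Let $p_\ell$ be the probability under $\lambda$ of selecting the optimal subset of $\lambda^\ell$. Then $\sum_\ell p_\ell\le1$. The relative entropy of the run under $\lambda$ with respect to the run under $\lambda^\ell$ is $E_\lambda[N_\ell]/c_\ell$. It is at least the binary relative entropy between the two probabilities of any event (Kaufmann et al. 2016, Lemma 1). Applying this to the event that the subset is not selected gives $E_\lambda[N_\ell]/c_\ell\ge(1-p_\ell)L-\log2$. Multiply by $c_\ell$ and sum. □

The next lemma shows that unlimited sampling of the other designs cannot make up for undersampling the best one. Its last step is the classical exchange argument for ranking procedures (Eaton 1967).

**Lemma 2** Suppose that $q+1$ designs of unit variance carry the means $x_0,\dots,x_q$ in uniformly random order, where $x_0$ is strictly smallest. A sequential rule samples them and names one. For any real $n>0$, the probability that it names the design carrying $x_0$ after sampling that design at most $n$ times is at most
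$$P\big(X_0-\sqrt n\,(x_h-x_0)<X_h\text{ for }h=1,\dots,q\big),\tag{1}$$
where the $X_h$ are independent standard normal variables.

*Proof.* Represent the outputs of design $v$ as the unit increments of a Brownian motion $W_v$ whose drift is its mean. An observer is shown every path on $[0,n]$. She may *open* a design, which reveals which $x_h$ it carries. She wins if she opens $q$ designs without meeting $x_0$.

She can imitate the rule. When it needs a path beyond time $n$, she opens that design and simulates the continuation. At the end she opens all designs except the named one. Thus she wins on the event in the lemma.

Given the paths, an assignment $\pi$ has posterior weight proportional to $\exp\sum_vx_{\pi(v)}W_v(n)$. We claim that her best chance of winning is the posterior probability that $x_0$ sits at the design $v_0$ with the smallest $W_v(n)$.

This is trivial for $q=0$. In general, suppose that she first opens $v$ and does not meet $x_0$. The posterior on the remaining designs has the same form. By induction, she does best to leave closed the remaining design $v'$ with the smallest $W_{v'}(n)$. Her overall chance is then the probability that $x_0$ sits at $v'$. If $v'\ne v_0$ and $v_0$ carries $x_h$, exchanging the two means multiplies the weight by
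$$\exp\{(x_h-x_0)(W_{v'}(n)-W_{v_0}(n))\}\ge1.$$
This proves the claim. The unconditional probability that $x_0$ sits at $v_0$ is (1). □

**Theorem 3**

(a) If a procedure with budget $T$ has $\mathrm{PFS}\le\alpha$ at every neighbor of $J$, then
$$T\ge2\max\{H_o,H_n\}(L-\log2)-2L\sigma^2/\Delta^2.$$

(b) For every $\varepsilon\in(0,1)$ there is an $r_0$ with the following property. Suppose that the variances are equal, $r_0\le r\le m_*$ and $\alpha\le1-\varepsilon$. If a procedure with budget $T$ has $\mathrm{PFS}\le\alpha$ at every relabeling of every neighbor of $J$, then
$$T\ge\kappa_r^{-2}\big[2(H_o+H_n)\log r+2\max\{H_o,H_n\}L\big]-\varepsilon\Theta(L+\log r).\tag{2}$$

*Proof.* By symmetry, assume $H_n\ge H_o$. For (a), let $\lambda$ be $J$ with the optimal design of rank one moved to $b_{k-m}$. Apply Lemma 1 to the configurations $J^{(j)}$, $j\in S_n$.

For (b), take $\sigma=1$, $\eta=\varepsilon/8$ and $M=L+\log r$. Define
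$$n_\ell=\frac{2(1-\eta)\log r}{\kappa_r^2\Delta_\ell^2}\quad\text{for all }\ell,\qquad n_j'=\frac{2(1-\eta)M}{\kappa_r^2\Delta_j^2}\quad\text{for }j\in S_n.$$
The means are assigned to the designs uniformly at random, and $N_\ell$ refers to the design that carries entry $\ell$. Call $\ell$ *short* if $N_\ell\le n_\ell$.

Each entry of rank at most $r$ in the subset opposite to $\ell$ lies within $\kappa_r\Delta_\ell$ of $J_\ell$. Take $\ell$ and any $r-1$ of these entries, and condition on the positions and outputs of all other entries. Lemma 2, reflected if $\ell\in S_n$, gives
$$P(\text{correct selection},\ \ell\text{ short})\le\zeta_r:=P\Big(X_0-\sqrt{2(1-\eta)\log r}<\min_{1\le h<r}X_h\Big).\tag{3}$$
The minimum is $-\sqrt{2\log r}+o(1)$ in probability, so $\zeta_r\to0$.

*Case 1: $\alpha>\eta^2/100$.* By (3) and Markov's inequality, a correct selection with more than $\eta k$ short entries has probability at most $\zeta_r/\eta$. For large $r$ this is less than $\varepsilon\le\mathrm{PCS}$. Hence some run has at most $\eta k$ short entries, and
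$$T\ge2\kappa_r^{-2}(H_o+H_n)\log r-4\eta\Theta\log r.$$
Since $L$ is bounded in this case, (2) follows for large $r$.

*Case 2: $\alpha\le\eta^2/100$.* Let $s$ be the optimal entry of a uniformly random rank in $\{1,\dots,r\}$. In the *base experiment*, entry $s$ is deleted, an extra entry of mean $b_{k-m}$ is added, and the entries are assigned at random.

Now choose $j\in S_n$ uniformly and independently. The *disguised experiment* is the same, except that the outputs of entry $j$ have mean $J_s$ after its first $\lfloor n'_j\rfloor$ replications. *Success* means selecting $(S_o\setminus\{s\})\cup\{j\}$ in this experiment.

We first show that success is likely. Fix $j$, and rename the disguised entry as $s$. The experiment is then a random relabeling of $J^{(j)}$ in which the first $\lfloor n_j'\rfloor$ outputs of $s$ have been shifted to mean $J_j$. Success becomes correct selection. Relative to the unshifted experiment, the output sequences have density $\Lambda=r^{-1}\sum_s\Lambda_s$, where $\Lambda_s$ is the likelihood ratio for shifting $s$.

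When $s$ is shifted, $\log\Lambda_s$ is $N(v/2,v)$ with $v\le2(1-\eta)M$, and each of the other ratios has mean one. By the inequalities of Chebyshev and Markov,
$$\Lambda\le e^{(1-\eta/2)M}/r+10/\eta$$
except with probability at most $8/(\eta^2M)+\eta/10$. The unshifted PFS is at most $\alpha=re^{-M}$. So, for large $r$, failure has probability at most
$$8/(\eta^2M)+\eta/10+e^{-\eta M/2}+10\alpha/\eta\le\eta/4.$$

Next, couple the two experiments so that their runs agree until $N_j$ first exceeds $n_j'$. List the entries $j'\in S_n$ in the order in which $N_{j'}$ exceeds $n'_{j'}$ in the base run, putting last those for which this never happens. The list is independent of $j$. Hence $j$ is among its last $\lceil\eta(k-m)\rceil$ entries with probability at least $\eta$.

If $N_j$ never exceeds $n_j'$, both runs select the same set. The base selection is a success for at most one $j$, so success of this kind has probability at most $1/(k-m)\le1/r$.

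Finally, (3) holds in the disguised experiment for each $i\in S_o\setminus\{s\}$, since the $r-1$ comparison entries can be chosen different from $j$. Success with more than $\eta k$ short optimal entries therefore has probability at most $\zeta_r/\eta$.

For large $r$ we have $\eta-\eta/4-1/r-\zeta_r/\eta>0$. So some disguised run has $N_i>n_i$ on $S_o$ and $N_{j'}>n'_{j'}$ on $S_n$, with at most $2\eta k+2\le3\eta k$ exceptions in total. The budget holds on that run as well, and hence
$$T\ge2(1-\eta)\kappa_r^{-2}(H_o\log r+H_nM)-6\eta\Theta M.$$
This implies (2). □

### 3.2 Analysis of the Lower Bounds

A static allocation with proportions $w_\ell$, followed by ranking of the sample means, has at best the error exponent
$$\Gamma_s=\max_w\min_{i\in S_o,\,j\in S_n}\frac{(J_i-J_j)^2}{2(\sigma_i^2/w_i+\sigma_j^2/w_j)}.$$
This is the rate targeted by Gao and Chen (2015). Pairing $\ell$ with the opposite design of rank one shows that an optimal $w$ has $w_\ell\ge2\Gamma_s\sigma_\ell^2/\Delta_\ell^2$. Taking $w_\ell$ proportional to $\sigma_\ell^2/\Delta_\ell^2$ gives a bound in the other direction. Together these yield
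$$2(H_o+H_n)\le1/\Gamma_s\le4(H_o+H_n).\tag{4}$$

The coefficient of $L$ in Theorem 3 is smaller, namely $2\max\{H_o,H_n\}$. Here is the intuition for why it can be attained. Designs whose sample means fall inside the gap are few and can be resolved cheaply. The expensive error is a design that resembles an ordinary member of the wrong subset. If one subset hides such a design, that subset looks too large, which tells us where to sample. If the sizes look right but the selection is wrong, then both subsets hide one, and sampling either subset makes progress.

### 3.3 Sequential Budget Allocation Procedure

The procedure uses $k$, $m$, $T$ and the ratios $\sigma_\ell^2/\sigma^2$. Its parameters are a number $\eta\le1/20$ with $1/\eta$ an integer, and an integer $r$. Put
$$n_0=\lfloor\eta T/k\rfloor,\qquad B=\eta^{-2},\qquad R=\lfloor\eta^6k\rfloor.$$
Let $\bar J_\ell(n)$ be the mean of the first $\lceil n\sigma_\ell^2/\sigma^2\rceil$ replications of design $\ell$. Each design has a score $Y_\ell$, and $Y_{(1)}\le\dots\le Y_{(k)}$ are the current ordered scores. To *review* a design is to run a separate batch of $\lceil\eta^{-4}n_0\sigma_\ell^2/\sigma^2\rceil$ replications and replace its score by the batch mean. Scores change only through completed reviews.

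**Two-Pool Allocation Procedure**

1. Set $n_\ell=n_0$ and $Y_\ell=\bar J_\ell(n_0)$ for all $\ell$. Put the $(m-R)_+$ designs with the smallest scores in pool $P_o$, and the $(k-m-R)_+$ designs with the largest scores in pool $P_n$. Review all other designs.
2. Fix $a=Y_{(m+1-r)}$ and $b=Y_{(m+r)}$. Set the levels $t_o=t_n=0$.
3. Perform $B$ rounds. In each round, test whether
$$t_n\,(b-Y_{(m+1)})_+^2\le t_o\,(Y_{(m)}-a)_+^2.\tag{5}$$
   - a. If (5) holds, add $n_0$ to $t_n$. For each $j\in P_n$, increase $n_j$ until
   $$n_j\max\{1,(\bar J_j(n_j)-a)/(b-a)\}^2\ge t_n.\tag{6}$$
   Remove from $P_n$ the $R$ designs with the smallest $\bar J_j(n_j)$, or all of them if fewer remain, and review them.
   - b. Otherwise do the same with $t_o$ and $P_o$. Use $b-\bar J_i(n_i)$ in place of $\bar J_j(n_j)-a$, and remove the designs with the largest sample means.
4. When the rounds end or the budget runs out, select the $m$ designs with the smallest scores.

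Test (5) takes the place of the static balance between the two subsets.

**Theorem 4** There are an absolute constant $c_0$ and a constant $C$ depending only on $\eta$ with the following property. Let $\eta^{-4}\le r\le\min(m_*,R)/2$. For any configuration, put $D_\ell=\max\{\Delta,\Delta_\ell/\kappa_{2r}\}$, and let $G_o$ and $G_n$ be the sums of $\sigma_\ell^2/D_\ell^2$ over $S_o$ and $S_n$. The two-pool procedure has $\mathrm{PFS}\le\alpha$ whenever
$$T\ge2(G_o+G_n)\log m_*+2\max\{G_o,G_n\}L+c_0\eta\Theta(L+\log k)+C\Theta\log\frac{m_*}{r}+Ck.\tag{7}$$
If the true $a_1$ and $b_1$ are supplied as $a$ and $b$, the same holds with $D_\ell=\Delta_\ell$.

*Proof.* Write $M=L+\log k$, $\xi=\eta\Delta$ and $\gamma=\eta^6/2$, so that $R\ge\gamma k$. We take $c_0\ge40$, and $C$ as large as needed. In particular $n_0\ge\eta T/(2k)$. We analyze the run without the budget limit, and then show that it reaches a permanently correct answer within $T$ replications.

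*Step 1: a good event.* Call $\ell$ *erratic* if $|\bar J_\ell(n)-J_\ell|>\xi$ for some $n\ge n_0$. By the exponential martingale inequality, this has probability at most $2e^{-\beta}$, where
$$\beta=\frac{n_0\xi^2}{2\sigma^2}\ge\frac{\eta^3T}{4\Theta}\ge10\eta^4M+\frac{C\eta^3}{4}\log\frac{m_*}{r}.$$
Let $\mathcal W$ be the set of designs of rank at most $m_*/\gamma$. Each of the following events fails with probability at most $\alpha/4$.

- (E1) Fewer than $R/2$ designs are erratic.
- (E2) Fewer than $r$ designs of $\mathcal W$ are erratic.
- (E3) Every review has error at most $\xi$.

For (E1) and (E2), use $P(\mathrm{Bin}(n,p)\ge x)\le(enp/x)^x$. In both cases the base is at most $4e\gamma^{-1}(m_*/r)e^{-\beta}\le e^{-\eta^4M}$, since $m_*/r\ge2$ and $C$ is large. The exponent is at least $r\ge\eta^{-4}$. Each probability is thus at most $e^{-M}=\alpha/k$. Event (E3) fails with probability at most $2ke^{-\beta/\eta^4}\le2ke^{-10M}$.

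Next define
$$Z_\ell=\max_{n_0\le n\le Bn_0}\frac{n(\bar J_\ell(n)-J_\ell)^2}{2\sigma^2}.$$
Cut the corresponding range of replication counts into geometric blocks of ratio $1+\eta$. The number of blocks is bounded in terms of $\eta$. On each block, the maximal inequality bounds the probability of exceeding $z$ by $2e^{-z/(1+\eta)}$. Hence $E\,e^{Z_\ell/(1+2\eta)}$ is bounded in terms of $\eta$.

Let $Z_o$ and $Z_n$ be the maxima of $Z_\ell$ over $\mathcal W\cap S_o$ and $\mathcal W\cap S_n$. Put $L_o=(Z_o/(1+2\eta)-\log m_*)_+$, and define $L_n$ likewise. Each maximum has at most $m_*/\gamma$ terms, so $Ee^{L_o}$ and $Ee^{L_n}$ are bounded in terms of $\eta$. By independence and Markov's inequality, there is a $C_1=C_1(\eta)$ for which the following event fails with probability at most $\alpha/4$.

- (E4) $L_o+L_n\le L+C_1$.

Assume (E1)–(E4) from now on.

*Step 2: scores and anchors.* Put $a^*=a_1+\xi$, $b^*=b_1-\xi$ and $\Delta^*=b^*-a^*$. Fewer than $m+R/2$ initial scores are below $b^*$, so every member of $P_n$ has score at least $b^*$. Likewise, every member of $P_o$ has score at most $a^*$.

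Call a design *misplaced* if it lies in $S_o\cap P_n$ or in $S_n\cap P_o$. Every other design has score at most $a^*$ if it is optimal, and at least $b^*$ if it is not. Pools only shrink. Therefore, once no design is misplaced, the selection is correct and stays correct.

A misplaced design is erratic. It also lies in $\mathcal W$. Indeed, if $P_n$ is nonempty, then $k-m>\gamma k$ and hence $m\le m_*/\gamma$. The other pool is symmetric.

By (E2), at least $m-r+1$ scores are at most $a^*$ when $a$ is chosen. Now consider $S_n$ together with the optimal designs of rank at most $2r$. Among these $k-m+2r$ designs, only erratic members of $\mathcal W$ can score below $a_{2r}-\xi$. With the symmetric statements, this gives
$$a_{2r}-\xi\le a\le a^*,\qquad b^*\le b\le b_{2r}+\xi.\tag{8}$$

If $P_n$ is initially nonempty, let $\theta$ be its smallest initial score. At least $m+R/2\ge m+r$ non-erratic designs have initial score at most $\theta$. Their scores after any review are at most $\theta+2\xi$. Hence
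$$b\le\theta+2\xi.\tag{9}$$

*Step 3: how long a design can stay misplaced.* Define
$$u_n=\frac{2\sigma^2Z_o}{(\Delta-5\xi)^2},\qquad u_o=\frac{2\sigma^2Z_n}{(\Delta-5\xi)^2},\qquad x=\frac{a^*-a}{\Delta^*},\qquad y=\frac{b-b^*}{\Delta^*}.$$
We claim that, between rounds,
$$S_o\cap P_n\ne\emptyset\ \Rightarrow\ t_n(1+y)^2\le u_n,\qquad S_n\cap P_o\ne\emptyset\ \Rightarrow\ t_o(1+x)^2\le u_o.\tag{10}$$

It suffices to prove the first implication when $t_n>0$. Let $i\in S_o\cap P_n$, and let $X=\bar J_i(n_i)$ after the last round on $P_n$. One of the $R$ designs removed in that round was not erratic. So $X\ge\theta-2\xi\ge b-4\xi$ by (9).

If $X<b$, then (6) gives $n_i\ge t_n$, and $X-J_i\ge b-a^*-3\xi$. If $X\ge b$, then
$$\frac{X-J_i}{X-a}\ge\frac{X-a^*}{X-a}\ge\frac{b-a^*}{b-a}.$$
In either case (6) yields
$$n_i(X-J_i)^2\ge t_n(b-a^*-3\xi)^2\ge t_n(1+y)^2(\Delta-5\xi)^2.$$
Since $i\in\mathcal W$ and $n_0\le n_i\le t_n\le Bn_0$, the left side is at most $2\sigma^2Z_o$. This proves (10).

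*Step 4: the effect of the balance test.* We claim that, whenever some design is misplaced between rounds, there are $s_n,s_o\ge0$ with $t_n\le s_n+n_0$ and $t_o\le s_o+n_0$ such that
$$(s_n\le u_n\text{ and }s_o\le u_o)\qquad\text{or}\qquad s_n+s_o\le\max\{u_n,u_o\}.\tag{11}$$

Suppose that $P_n$ contains a misplaced design, and take $s_n=t_n$ and $s_o=(t_o-n_0)_+$. By (10), $s_n\le u_n$, which settles the case $t_o=0$. Otherwise, consider the moment just before the last round on $P_o$. The level of $P_o$ was then $s_o$, and $P_n$ already contained the misplaced design.

If $P_o$ also contained one at that moment, then $s_o\le u_o$ by (10). If it did not, fewer than $m$ scores were below $b^*$, so $Y_{(m+1)}\ge Y_{(m)}\ge b^*$. Since test (5) failed, $s_o\le s_ny^2$. Thus
$$s_n+s_o\le s_n(1+y)^2\le u_n.$$
The case of a misplaced design in $P_o$ is symmetric, because only weak inequalities were used. This proves (11).

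By (E4) and (7), with $C$ large,
$$u_n+u_o\le8\sigma^2(M+C_1)/\Delta^2,\qquad n_0\ge20\eta^2\sigma^2(M+C_1)/\Delta^2.$$
After $h$ rounds we have $t_n+t_o=hn_0$. A design can therefore be misplaced only while $h\le0.4B+2<B$. So a state with no misplaced design is reached. At the first such state, $t_n\le s_n+2n_0$ and $t_o\le s_o+2n_0$ for some pair satisfying (11).

*Step 5: the cost of reaching that state.* Constants in $O(\cdot)$ are absolute. A non-erratic member $j$ of $P_n$ belongs to $S_n$. By (8), the maximum in (6) is at least
$$\max\Big\{1,\frac{\Delta_j-2\xi}{\kappa_{2r}\Delta+2\xi}\Big\}\ge(1-4\eta)\frac{D_j}{\Delta}.$$
Hence $n_j\le n_0+1+(1+O(\eta))t_n\Delta^2/D_j^2$. The same argument applies to $P_o$.

Erratic designs use at most $RBn_0\le\eta T$ replications outside reviews. Reviews use at most $(B+2)R\eta^{-4}n_0\le2\eta T$. Since $G_o+G_n\le\Theta$, the total is at most
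$$(1+O(\eta))\frac{\Delta^2}{\sigma^2}(s_nG_n+s_oG_o)+O(\eta)T+2k.$$
Under either alternative in (11), event (E4) bounds the first term by
$$(1+O(\eta))\big[2(G_o+G_n)\log m_*+2\max\{G_o,G_n\}(L+C_1)\big].$$
The bracket is at most $2\Theta(M+C_1)$. So (7), with $c_0$ and then $C$ large enough, makes the total at most $T$.

If $a=a_1$ and $b=b_1$ are supplied, then (9) holds because $\theta\ge b^*$, and (8) holds with $2r$ replaced by $1$. The rest of the proof is unchanged. □

When one subset is a small fraction of the designs, a simpler procedure suffices in the worst case. It combines an aggressive first cut, as in Hassidim et al. (2020), with the halving scheme of Kalyanakrishnan and Stone (2010).

**Lemma 5** Suppose that the variances are equal and $m_*\le\eta^3k/2$, with $\eta$ as above. There is a procedure, using only $k$, $m$, $T$ and $\eta$, that has $\mathrm{PFS}\le\alpha$ whenever $k$ and $m_*/\alpha$ exceed a constant depending on $\eta$ and
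$$T\ge2(1+c_1\eta)\Theta\log(m_*/\alpha)+2k.$$
Here $c_1$ is an absolute constant.

*Proof.* By symmetry let $m=m_*$, and put $M=\log(m/\alpha)$. Let $q$ be the largest $h$ with $\eta^3k2^{1-h}\ge2m$. Set $k_0=k$, $k_h=\lceil\eta^3k2^{1-h}\rceil$ for $1\le h\le q$, and $k_{q+1}=m$.

Stage $h$ samples the $k_h$ survivors afresh and keeps the best $k_{h+1}$. Each survivor receives $n=\lfloor T/(k(1+12\eta))\rfloor$ replications in stage $0$, and $(h+1)n/\eta^2$ in stage $h\ge1$. The total is at most $kn(1+12\eta)\le T$. For suitable $c_1$,
$$(1-\eta)^2n\Delta^2/(2\sigma^2)\ge(1+\eta)M.$$

Call a sample mean *low* if it is below $b_1-\eta\Delta$. Stage $h$ keeps all optimal designs if they are all low and at most $k_{h+1}-m$ other designs are low.

In stage $0$, these two conditions fail with probabilities at most $me^{-(1+\eta)M}$ and $(2e\eta^{-3}e^{-\eta^2M})^{\eta^3k/2}$. The latter is at most $e^{-2M}$ for large $k$ and $M$.

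In stage $h\ge1$, each design falls on the wrong side with probability at most $e^{-(h+1)M}$. Also $k_h/(k_{h+1}-m+1)\le4m$. By the union bound and Markov's inequality, the stage fails with probability at most $5me^{-(h+1)M}$.

Summing gives $\mathrm{PFS}\le\alpha(e^{-\eta M}+11e^{-M})\le\alpha$ for large $M$. □

### 3.4 Asymptotically Optimal Budgets

**Theorem 6** Suppose that the designs have a common variance $\sigma^2$. For $\delta^*>0$, define
$$T_{IZ}=2(\sigma/\delta^*)^2\big[k\log m_*+(k-m_*)L\big].$$
For every $\varepsilon\in(0,1)$ there is a $K$ such that the following hold whenever $k\ge K$, $m_*/\alpha\ge K$ and $\alpha\le1-\varepsilon$.

(a) Any procedure with $\mathrm{PCS}\ge1-\alpha$ at all configurations with $\Delta\ge\delta^*$ has budget $T\ge(1-\varepsilon)T_{IZ}$.

(b) One procedure, using only $k$, $m$, $T$ and $\varepsilon$, has $\mathrm{PCS}\ge1-\alpha$ at all these configurations whenever $T\ge(1+\varepsilon)T_{IZ}+Kk$.

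*Proof.* Note that $T_{IZ}\ge\Theta(L+\log m_*)$ when $\Delta\ge\delta^*$.

For (a), let $J$ have $m$ means equal to $0$ and the others equal to $\delta^*$. Its neighbors are relabelings of it, and $\kappa_r=1$ for all $r$. If $m_*\ge r_0$, apply Theorem 3(b) with $r=m_*$. Otherwise $\log m_*$ is bounded, while $k$ and $L$ are large, and Theorem 3(a) suffices.

For (b), choose $\eta$ small in terms of $\varepsilon$. If $m_*\le\eta^3k/2$, then $T_{IZ}\ge2(1-\eta)\Theta\log(m_*/\alpha)$, and Lemma 5 applies.

Otherwise use Theorem 4 with $r=\lfloor R/2\rfloor$. Since $D_\ell\ge\Delta\ge\delta^*$, the first two terms of (7) total at most $T_{IZ}$. Both $\log(k/m_*)$ and $\log(m_*/r)$ are bounded in terms of $\eta$. So the remaining terms total at most $\varepsilon T_{IZ}+Kk$ for large $K$. □

The term $Kk$ is negligible as $m_*/\alpha\to\infty$ with $\delta^*/\sigma$ bounded.

We now turn to individual configurations. For a procedure defined for every $T$, define its *local exponent* at $J$ by
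$$\Gamma(J)=\liminf_{T\to\infty}-\frac1T\log\max\{\mathrm{PFS}\text{ at }J':J'\text{ a neighbor of }J\}.$$

**Theorem 7** Fix $c\in(0,1)$. Consider a sequence of configurations with known variances, $m_*\to\infty$ and $H_o+H_n\ge c\Theta$.

(a) Every procedure has $\Gamma(J)\le(1+o(1))/(2\max\{H_o,H_n\})$. Suppose also that $\kappa_r\to1$ for each fixed $r$, and let $\varepsilon>0$. Then the two-pool procedure, with parameters depending only on $\varepsilon$ and $c$, eventually satisfies
$$\Gamma(J)\ge\frac{1-\varepsilon}{2\max\{H_o,H_n\}}.$$

(b) Suppose that the variances are equal, $m_*\ge k^c$, $\Delta\le\sigma/c$, and $\kappa_r\to1$ whenever $r=o(m_*)$. Then, uniformly in $\alpha\le1-c$, the least budget that gives $\mathrm{PFS}\le\alpha$ at all relabelings of the neighbors of $J$ is
$$(1+o(1))\big[2(H_o+H_n)\log m_*+2\max\{H_o,H_n\}L\big].\tag{12}$$
The two-pool procedure attains it with parameters depending only on $k$ and $m$.

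*Proof.* A neighbor has gap at least $\Delta$, and its $\kappa_{2r}$ is at most the $\kappa_{2r+1}$ of $J$. The quantities $\Delta_\ell$ of its unchanged designs do not decrease. Thus, at every neighbor,
$$G_o\le\kappa_{2r+1}^2H_o+\Theta/k,\qquad G_n\le\kappa_{2r+1}^2H_n+\Theta/k.\tag{13}$$

For (a), the upper bound follows from Theorem 3(a), because $\sigma^2/\Delta^2=\Theta/k$ and $\max\{H_o,H_n\}\ge c\Theta/2$. For the lower bound, take $r=\eta^{-4}$. Letting $T\to\infty$ in Theorem 4 and using (13) gives
$$1/\Gamma(J)\le2\kappa_{2r+1}^2\max\{H_o,H_n\}+2\Theta/k+c_0\eta\Theta.$$
It remains to choose $\eta$ small.

For (b), the bracket in (12) is at least $c^2\Theta(L+\log k)$. The lower bound is Theorem 3(b) with $r=\lfloor m_*/\log m_*\rfloor$ and arbitrarily small $\varepsilon$.

For the upper bound, let $\eta=\eta(k)\to0$ so slowly that $1/\eta\le\log k$ and $C\log(1/\eta)=o(\log k)$, with $C$ from Theorem 4. Take $r=\lfloor\eta^6m_*/2\rfloor$. This choice is admissible for large $k$, and $\kappa_{2r+1}\to1$. The last three terms of (7) are $o(\Theta(L+\log k))$, so (13) completes the proof. □

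## 4 EXAMPLES

The values in this section come from the formulas above. They are not simulation results.

*Example 1: Two mean values.* Let the variances be equal, with $m=\rho k$ means at $0$ and the rest at $\Delta$. By symmetry and concavity, the best static allocation is constant on each subset, which gives $1/\Gamma_s=2\Theta(\sqrt\rho+\sqrt{1-\rho})^2$. Table 1 compares this with the sequential optimum.

Table 1: Budget divided by $\Theta\log(1/\alpha)$, as $\alpha\to0$ and then $k\to\infty$.

| $\rho$ | Equal allocation | Best static allocation, means known | Sequential optimum, means unknown |
|---|---|---|---|
| 0.1 | 4 | 3.20 | 1.8 |
| 0.3 | 4 | 3.83 | 1.4 |
| 0.5 | 4 | 4.00 | 1.0 |

Selecting half of the designs is the hardest case for the static rule and the easiest for the sequential one. There the gain reaches the factor of four allowed by (4).

*Example 2: Spread means.* Let the optimal means be evenly spaced on $[-w,0]$ and the others on $[\Delta,\Delta+w]$. Keep $w$, $\Delta$ and a common $\sigma$ fixed, and let $m_*\ge k^c$. Theorem 7(b) applies, and the optimal budget is asymptotically
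$$\frac{2\sigma^2}{\Delta(\Delta+w)}\big[k\log m_*+(k-m_*)L\big].$$
The procedure gains the factor $1+w/\Delta$ over the worst case without knowing $w$ or $\Delta$.

*Example 3: Few designs at the boundary.* The condition on $\kappa_r$ in Theorem 7(a) cannot simply be dropped. Take unit variances, $k=2m$ and $\tau\in(0,1)$. Let $\lambda$ have $m-1$ means at $-1$, two at $0$ and $m-1$ at $1$. Form $2m-2$ configurations by moving one mean either from $1$ to $-\tau$ or from $-1$ to $\tau$.

Each configuration has $\max\{H_o,H_n\}\sim m$. Let $\alpha\to0$ and then $m\to\infty$. By Theorem 4, a budget of $(2+o(1))mL$ suffices if $a_1$ and $b_1$ are supplied. By Lemma 1, a single procedure for all these configurations needs at least $(4-o(1))mL/(1+\tau)^2$. For small $\tau$, not knowing the boundary therefore costs at least a factor close to two.

## 5 CONCLUSIONS

For many normal designs with a common variance, we have found the minimax hard budget for top-$m$ selection to first order, for every $m$, as $m_*/\alpha\to\infty$. For configurations with comparable gaps and variances and many designs at both edges of the gap, we have also found the best local error exponent. It is determined by the harder subset alone, and it can be four times the exponent of the optimal static balance.

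Two limitations remain. The constants in the two-pool procedure were chosen for the proof and require very large $k$, so a practical version would need tuning. Also, when only a few designs lie near the boundary, as with equally spaced means, Theorem 6 still gives a worst-case guarantee but Theorem 7 does not identify the optimum.

## REFERENCES

Bechhofer, R. E. 1954. "A single-sample multiple decision procedure for ranking means of normal populations with known variances". *Annals of Mathematical Statistics* 25:16–39.

Bubeck, S., T. Wang, and N. Viswanathan. 2013. "Multiple identifications in multi-armed bandits". In *International Conference on Machine Learning*.

Chen, C. H., D. He, M. Fu, and L. H. Lee. 2008. "Efficient simulation budget allocation for selecting an optimal subset". *INFORMS Journal on Computing* 20:579–595.

Chen, L., J. Li, and M. Qiao. 2017. "Nearly instance optimal sample complexity bounds for top-k arm selection". arXiv:1702.03605.

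Cohen, K., and Q. Zhao. 2015. "Active hypothesis testing for anomaly detection". *IEEE Transactions on Information Theory* 61:1432–1450.

Degenne, R. 2023. "On the existence of a complexity in fixed budget bandit identification". In *Conference on Learning Theory*.

Eaton, M. L. 1967. "Some optimum properties of ranking procedures". *Annals of Mathematical Statistics* 38:124–137.

Gao, S., and W. Chen. 2015. "A note on the subset selection for simulation optimization". In *Proceedings of the 2015 Winter Simulation Conference*.

Glynn, P., and S. Juneja. 2004. "A large deviations perspective on ordinal optimization". In *Proceedings of the 2004 Winter Simulation Conference*.

Goldberger, M. 2026. "Fundamental limitations of fixed-budget best-arm identification". arXiv:2607.11635.

Goldberger, M., and N. Rudi. 2026. "A simple and general approach to top-k selection". arXiv:2610.26407.

Hassidim, A., R. Kupfer, and Y. Singer. 2020. "An optimal elimination algorithm for learning a best arm". In *Advances in Neural Information Processing Systems*.

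Kalyanakrishnan, S., and P. Stone. 2010. "Efficient selection of multiple bandit arms: Theory and practice". In *International Conference on Machine Learning*.

Kalyanakrishnan, S., A. Tewari, P. Auer, and P. Stone. 2012. "PAC subset selection in stochastic multi-armed bandits". In *International Conference on Machine Learning*.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the complexity of best-arm identification in multi-armed bandit models". *Journal of Machine Learning Research* 17:1–42.

Li, Z., W. Fan, and L. J. Hong. 2024. "Efficient budget allocation for large-scale LLM-enabled virtual screening". arXiv:2408.09537.

Malloy, M. L., and R. D. Nowak. 2014. "Sequential testing for sparse recovery". *IEEE Transactions on Information Theory* 60:7862–7873.

Simchowitz, M., K. Jamieson, and B. Recht. 2017. "The simulator: Understanding adaptive sampling in the moderate-confidence regime". arXiv:1702.05186.

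You, W., C. Qin, Z. Wang, and S. Yang. 2023. "Information-directed selection for top-two algorithms". In *Conference on Learning Theory*. arXiv:2205.12086.
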